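\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\bar{\lambda}}
\newcommand{\vm}{v_{\max}}
\newcommand{\dm}{d_{\max}}

\begin{document}

\title[A Short Proof of Well Posedness for Decentralized Abstractions]{A Short Proof of Well Posedness Conditions for Abstractions of Varying Decentralization Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}


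\begin{abstract}
In this note, we give a short proof of the theorem of Boskos and Dimarogonas on well posed space-time discretizations for multi-agent systems with bounded, globally Lipschitz couplings. Its main step is to compare the predictions that two neighboring agents compute from their $m$-neighbor sets. We do this with one application of Gronwall's inequality, by following the largest prediction error backwards through the network. The bounds on the time step and the cell diameter, and the radius of the reachable ball, are the original ones. We exclude only one degenerate case, in which $m=1$, no input is reserved for planning, and the diameter attains both of its upper bounds. An example shows that the original statement can fail in that case.
\end{abstract}

\keywords{multi-agent systems, abstractions, transition systems, maximum principle.}

\maketitle

\section{Introduction}

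Planning for a team of dynamically coupled agents is often carried out on a discrete model, or abstraction, whose transitions can be executed by feedback controllers. For a single nonlinear plant, such models are constructed in \cite{PGT} and \cite{ZPMT}. For a network, it is preferable that every agent builds its own model from local information. In \cite{BD15}, this information consists of the cells occupied by the agent's neighbors. In the report \cite{BD16}, Boskos and Dimarogonas extend it to all agents within graph distance $m$. Their main result, \cite[Theorem 5.1]{BD16}, gives explicit bounds on the time step and the cell diameter under which each agent has a transition to every cell that meets a certain ball. The framework is developed further in the journal paper \cite{BD19}, and finite horizon models are studied in \cite{BD20}.

Most of the proof in \cite{BD16} is spent on one estimate: for small $t$, an agent and its neighbor predict the neighbor's motion up to a discrepancy $\bar c^{\,m-1}Mt$, where $M$ bounds the couplings and $\bar c<1$. A plain induction on the graph distance starts from the bound $2Mt$ and loses a factor of two. In \cite{BD16}, the starting bound is first improved to $Mt$ through four cases on the graph, a short time estimate and a continuation argument (Lemmas 3.2, 3.7 and 3.9 there). An induction then produces a sequence of iterated integrals (Proposition 3.10), and a second induction bounds them by linear functions.

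In this note, we replace that whole chain by one observation. Measure each discrepancy $e(\cdot)$ by $\sup_t e(t)/t$. An agent that obeys its dynamics in both predictions has at most $\bar c$ times the discrepancy of its worst neighbor. Passing repeatedly to the worst neighbor therefore leads to an agent which is held fixed in one of the predictions. This takes at least $m-1$ steps, and at that agent the bound $M$ is immediate. We thus recover the theorem under its original assumptions of bounded, globally Lipschitz couplings, and with its original constants. The one exception is the degenerate case (E) of Theorem~\ref{thm:main}, where the statement is false in general.

The definitions, the feedback law with a straight line offset, and the verification of the input bound at the two ends of the time step are due to \cite{BD16}. Our observation is a discrete maximum principle, and arguments of this kind are classical. Iterating a local inequality up to a boundary yields decay of correlations in \cite{Si}, and a maximum principle yields convergence of overlapping waveform relaxation in \cite{GS}. Supremum norms weighted in time go back to \cite{Bi}. Related decay estimates on graphs appear in \cite{ORS} and \cite{SZA}. Our contribution is the use of this idea to shorten the proof, together with the treatment of a boundary case that the proof in \cite{BD16} leaves open. All comparisons refer to the text of \cite{BD16}; we have not examined the proofs in \cite{BD19}. No result of the cited papers is used below.

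The note is organized as follows. Section 2 fixes the notation. Section 3 defines the abstractions and proves the discrepancy estimate. Section 4 describes the control laws, and Section 5 proves the theorem. Section 6 contains the counterexample, and Section 7 concludes. The boundary case is treated in the Appendix.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm and $B(x;R)$ for the closed ball in $\R^n$ with center $x$ and radius $R$. A maximum over the empty set is zero.

The agents form the set $\N=\{1,\ldots,N\}$, and agent $i$ has the neighbors $\N_i\subset\N\setminus\{i\}$. We denote by $N_{\max}\ge1$ the largest cardinality of the sets $\N_i$. Given vectors $x_\nu$ indexed by agents, $\mathbf{x}_{j(i)}$ is the tuple $(x_\nu)_{\nu\in\N_i}$.

Let $\dist(\kappa,i)$ be the least $p\ge0$ for which there are agents $\kappa_0=i,\kappa_1,\ldots,\kappa_p=\kappa$, each a neighbor of the preceding one, and let $\dist(\kappa,i)=\infty$ if there is no such $p$. We fix an integer $m\ge1$, the \emph{degree of decentralization}, and set
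\[
\N_i^p:=\{\kappa:\dist(\kappa,i)=p\},\qquad \bar\N_i^m:=\{\kappa:\dist(\kappa,i)\le m\}.
\]

\section{Abstractions and Reference Trajectories}

We study the system
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\mathbf{x}_{j(i)})+v_i,\qquad x_i\in\R^n,\quad |v_i|\le\vm,\quad i\in\N.
\end{equation}
Throughout, $|f_i|\le M$ everywhere, $0<\vm<M$, and each $f_i$ is globally Lipschitz, with constant $L_1>0$ in $\mathbf{x}_{j(i)}$ and constant $L_2>0$ in $x_i$. With $L:=L_1\sqrt{N_{\max}}$, this gives
\begin{equation}\label{lip}
|f_i(x_i,\mathbf{x}_{j(i)})-f_i(y_i,\mathbf{y}_{j(i)})|\le L_2|x_i-y_i|+L\max_{\nu\in\N_i}|x_\nu-y_\nu|.
\end{equation}

A \emph{space-time discretization} consists of a time step $\delta t>0$ and a countable cover $\{S_l\}_{l\in\I}$ of $\R^n$ by uniformly bounded connected cells with disjoint interiors. As in \cite{BD16}, the cells come with reference points $x_{l,G}\in S_l$ and a diameter $\dm>0$ such that
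\begin{equation}\label{cells}
S_l\subset B(x_{l,G};\rho)\quad\text{for all }l\in\I,\qquad\rho:=\dm/2.
\end{equation}
This is the only property of $\dm$ that we use. An \emph{$m$-cell configuration} of agent $i$ is a tuple $\mathbf{l}_i=(l_\kappa)_{\kappa\in\bar\N_i^m}$ of cell indices. Configurations of $i$ and $\ell$ are \emph{consistent} if they agree on $\bar\N_i^m\cap\bar\N_\ell^m$.

\begin{dfn}[{\cite[Definition 3.4]{BD16}}]\label{dfn:ref}
Call $\kappa$ \emph{frozen for $i$} if $\kappa\in\N_i^m$ and $\N_i^{m+1}\ne\emptyset$. Given $\mathbf{l}_i$, the trajectories $\chi_\kappa^{[i]}$, $\kappa\in\bar\N_i^m$, are defined for $t\ge0$ by
\[
\chi_\kappa^{[i]}(0)=x_{l_\kappa,G},\qquad
\dot\chi_\kappa^{[i]}=
\begin{cases}
0,&\text{if $\kappa$ is frozen for $i$},\\
f_\kappa\big(\chi_\kappa^{[i]},\boldsymbol{\chi}_{j(\kappa)}^{[i]}\big),&\text{otherwise}.
\end{cases}
\]
The \emph{reference trajectory} of $i$ is $\chi_i:=\chi_i^{[i]}$.
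\end{dfn}

These equations form a closed system, because
\begin{equation}\label{closed}
\kappa\in\bar\N_i^m\text{ is not frozen for }i\quad\Longrightarrow\quad\N_\kappa\subset\bar\N_i^m.
\end{equation}
Indeed, a neighbor of $\kappa$ outside $\bar\N_i^m$ would lie in $\N_i^{m+1}$ and force $\kappa\in\N_i^m$.

Next, fix $\bar c\in(0,1)$ and put
\begin{equation}\label{tbar}
c:=\bar c^{\,m-1},\qquad
\bar t:=\sup\Big\{t>0:e^{L_2t}-\Big(L_2+\bar c\,\frac{L_2^2}{L}\Big)t-1<0\Big\}.
\end{equation}
The function of $t$ in \eqref{tbar} is convex, vanishes at zero with negative slope, and tends to infinity. It is therefore negative exactly on $(0,\bar t)$. In other words, for $t>0$,
\begin{equation}\label{gain}
t<\bar t\quad\Longleftrightarrow\quad\frac{L}{L_2^2}\big(e^{L_2t}-1-L_2t\big)<\bar c\,t.
\end{equation}
We can now prove the main estimate.

\begin{prop}\label{prop:dev}
Let $\delta t<\bar t$ and $\ell\in\N_i$, and let $\mathbf{l}_i$, $\mathbf{l}_\ell$ be consistent. Then
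\[
|\chi_\ell^{[i]}(t)-\chi_\ell^{[\ell]}(t)|\le cMt\quad\text{for all }t\in[0,\delta t].
\]
\end{prop}

\begin{proof}
For $\kappa\in U:=\bar\N_i^m\cap\bar\N_\ell^m$, let
\[
e_\kappa(t):=|\chi_\kappa^{[i]}(t)-\chi_\kappa^{[\ell]}(t)|,\qquad K_\kappa:=\sup_{0<t\le\delta t}\frac{e_\kappa(t)}{t}.
\]
The two trajectories start at the same point and have speed at most $M$, so $K_\kappa$ is finite. If $\kappa$ is frozen for $i$ or for $\ell$, one of them is constant, and $K_\kappa\le M$.

If $\kappa$ is frozen for neither, then $\N_\kappa\subset U$ by \eqref{closed}. With $K:=\max_{\nu\in\N_\kappa}K_\nu$, we get from \eqref{lip} that $e_\kappa(t)\le\int_0^t(L_2e_\kappa(\tau)+LK\tau)\,d\tau$. By Gronwall's inequality and \eqref{gain},
\[
e_\kappa(t)\le LK\int_0^te^{L_2(t-\tau)}\tau\,d\tau=K\frac{L}{L_2^2}\big(e^{L_2t}-1-L_2t\big)\le\bar cKt
\]
on $[0,\delta t]$. Hence
\begin{equation}\label{maxprinciple}
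K_\kappa\le\bar c\max_{\nu\in\N_\kappa}K_\nu.
\end{equation}

We may assume $K_\ell>0$. Start at $\ell$ and, while the current agent is frozen for neither $i$ nor $\ell$, move to a neighbor $\nu$ with the largest $K_\nu$. By \eqref{maxprinciple}, such a neighbor exists, and each move multiplies the value by at least $1/\bar c>1$. No agent is visited twice, so after some number $p$ of moves we stop at an agent $\kappa$ that is frozen for $i$ or for $\ell$. One of the distances $\dist(\kappa,\ell)\le p$ and $\dist(\kappa,i)\le p+1$ then equals $m$. Thus $p\ge m-1$, and
\[
K_\ell\le\bar c^{\,p}K_\kappa\le\bar c^{\,m-1}M.\qedhere
\]
\end{proof}

We close the section with the notion of well posedness from \cite[Definitions 3.12--3.16]{BD16}. A \emph{deviation bound} for $i$ is a continuous function $\alpha_i:[0,\delta t]\to[0,\infty)$ such that $|\chi_\ell^{[i]}-\chi_\ell^{[\ell]}|\le\alpha_i$ on $[0,\delta t]$ for all $\ell\in\N_i$ and all consistent $\mathbf{l}_i$, $\mathbf{l}_\ell$. A \emph{tube radius} is a continuous function $\beta:[0,\delta t]\to[0,\infty)$ with $\beta(0)\ge\rho$ and $\beta(\delta t)\le\vm\delta t$.

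Let $W:=B(0;\vm)$. A feedback law $k(t,x_i,\mathbf{x}_{j(i)};x_{i0},w)$, defined for $t\ge0$ and with parameters $x_{i0}\in S_{l_i}$ and $w\in W$, has \emph{Property (P)} if it is jointly continuous, and globally Lipschitz in $(x_i,\mathbf{x}_{j(i)})$ uniformly in the other arguments.

\begin{dfn}\label{dfn:wp}
Fix a tube radius $\beta$ and deviation bounds $\alpha_i$, $i\in\N$. We write $l'\in\Post_i(l_i;\mathbf{l}_i)$ if there exist a law $k$ with Property (P), a vector $w\in W$, and a point $x'\in S_{l'}$ with $|x'-\chi_i(\delta t)|<\beta(\delta t)$, which satisfy the following \emph{Consistency Condition}. For every $x_{i0}\in\operatorname{int}(S_{l_i})$ and all continuous disturbances $d_\ell$, $\ell\in\N_i$, with
\begin{equation}\label{dist}
|d_\ell(t)-\chi_\ell^{[i]}(t)|\le\alpha_i(t)+\beta(t),\qquad t\in[0,\delta t],
\end{equation}
the solution of
\begin{equation}\label{aux}
\dot x_i=f_i(x_i,\mathbf{d}_{j(i)})+v_i,\qquad v_i=k(t,x_i,\mathbf{d}_{j(i)};x_{i0},w),\qquad x_i(0)=x_{i0},
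\end{equation}
satisfies $x_i(\delta t)=x'$ and
\[
|x_i(t)-\chi_i(t)|<\beta(t),\qquad|v_i(t)|\le\vm,\qquad t\in[0,\delta t].
\]
The discretization is \emph{well posed} if $\beta$ and the $\alpha_i$ can be chosen so that $\Post_i(l_i;\mathbf{l}_i)\ne\emptyset$ for all $i$ and $\mathbf{l}_i$.
\end{dfn}

\section{Design of the Control Laws}

Fix planning parameters $0\le\ul\le\ol<1$ and put
\[
r:=\ul\vm\delta t,\qquad\bar r:=\ol\vm\delta t.
\]
As in \cite{BD16}, the controller makes the agent follow its reference trajectory at a prescribed offset $u$. The next lemma records what the offset has to satisfy.

\begin{lemma}\label{lem:track}
Let $\beta$ be a tube radius and $\alpha_i$ a deviation bound for $i$. Let $u(t)=u(t;y,z)\in\R^n$ be polynomial in $(t,y,z)$, with $u(0)=y$ and $u(\delta t)=z$. Assume that
\begin{equation}\label{offset}
|u|<\beta\quad\text{and}\quad|\dot u|+L_2|u|+L(\alpha_i+\beta)\le\vm\quad\text{on }[0,\delta t]
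\end{equation}
whenever $|y|<\rho$ and $|z|\le r$. Then, for every configuration $\mathbf{l}_i$,
\begin{equation}\label{post}
\Post_i(l_i;\mathbf{l}_i)\supset\{l'\in\I:S_{l'}\cap B(\chi_i(\delta t);r)\ne\emptyset\}.
\end{equation}
\end{lemma}

\begin{proof}
Set $y:=x_{i0}-x_{l_i,G}$ and $z:=\ul\,\delta t\,w$. The law
\begin{equation}\label{law}
k:=f_i\big(\chi_i(t),\boldsymbol{\chi}_{j(i)}^{[i]}(t)\big)-f_i(x_i,\mathbf{x}_{j(i)})+\dot u(t;y,z)
\end{equation}
has Property (P). It turns \eqref{aux} into $\dot x_i=\dot\chi_i+\dot u$, so $x_i=\chi_i+u$ for all disturbances. Given $x'\in S_{l'}\cap B(\chi_i(\delta t);r)$, choose $w\in W$ with $z=x'-\chi_i(\delta t)$. Then $x_i(\delta t)=x'$. For $x_{i0}\in\operatorname{int}(S_{l_i})$ we have $|y|<\rho$ by \eqref{cells}. The first inequality in \eqref{offset} gives $|x_i-\chi_i|<\beta$ and $|x'-\chi_i(\delta t)|<\beta(\delta t)$. Finally, \eqref{lip} and \eqref{dist} give $|v_i|\le|\dot u|+L_2|u|+L(\alpha_i+\beta)\le\vm$.
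\end{proof}

\section{Well Posed Space-Time Discretizations}

The following is \cite[Theorem 5.1]{BD16}, with the case (E) removed. Section 6 shows that the statement would be false if (E) were allowed.

\begin{thm}\label{thm:main}
Consider system \eqref{system} under the assumptions of Section 3. Let $0\le\ul\le\ol<1$ and $L=L_1\sqrt{N_{\max}}$, and let $c$, $\bar t$ be given by \eqref{tbar}. Assume that
\begin{equation}\label{hyp:t}
0<\delta t<\min\Big\{\bar t,\ \frac{(1-\ul)\vm}{L(cM+\ol\vm)+\ul L_2\vm}\Big\}
\end{equation}
and $0<\dm\le\min\{D_0,D_1\}$, where
\begin{align*}
D_0&:=\frac{2(1-\ul)\vm\delta t}{1+(L+L_2)\delta t},\\
D_1&:=2(1-\ul)\vm\delta t-2\big(L(cM+\ol\vm)+\ul L_2\vm\big)\delta t^2.
\end{align*}
Exclude the case in which, simultaneously,
\begin{equation}
m=1,\qquad\ul=\ol=0,\qquad\dm=D_0=D_1.\tag{E}
\end{equation}
Then the discretization is well posed. More precisely, there are a tube radius and deviation bounds for which \eqref{post} holds, with $r=\ul\vm\delta t$, for every agent $i$ and every $m$-cell configuration $\mathbf{l}_i$.
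\end{thm}

\begin{proof}
After rearrangement, the inequalities $\dm\le D_0$ and $\dm\le D_1$ read
\begin{equation}\label{ends}
\begin{aligned}
A_0&:=\frac{\rho+r}{\delta t}+L_2\rho+L\rho\le\vm,\\
A_1&:=\frac{\rho+r}{\delta t}+L_2r+L(cM\delta t+\bar r)\le\vm.
\end{aligned}
\end{equation}
Write $s:=t/\delta t$ and take
\begin{equation}\label{choice}
\alpha_i(t):=cMt,\qquad\beta(t):=(1-s)\rho+s\bar r,\qquad u(t):=(1-s)y+sz.
\end{equation}
Then $\beta$ is a tube radius, and $\alpha_i$ is a deviation bound by Proposition~\ref{prop:dev}. For $|y|\le\rho$ and $|z|\le r$ we have $|\dot u|\le(\rho+r)/\delta t$ and $|u|\le(1-s)\rho+sr$. Therefore
\begin{equation}\label{convex}
|\dot u|+L_2|u|+L(\alpha_i+\beta)\le(1-s)A_0+sA_1\le\vm.
\end{equation}
If $\ul<\ol$, then $r<\bar r$, so $|u|<\beta$ on $[0,\delta t]$ whenever $|y|<\rho$. Lemma~\ref{lem:track} gives \eqref{post}, whose right hand side is nonempty because the cells cover $\R^n$.

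If $\ul=\ol$, the only thing missing is the strictness of $|u|\le\beta$ at $t=\delta t$ when $|z|=r$. A small perturbation, given in the Appendix, restores it.
\end{proof}

\begin{rem}
The proof in \cite{BD16} also uses the choice \eqref{choice}, and asserts $|u(\delta t)|<\beta(\delta t)$ without assuming $\ul<\ol$. When $\ul=\ol$ and $|z|=r$, the two sides are equal. The Appendix thus supplies a step that the original proof needs as well.
\end{rem}

\begin{rem}\label{rem:loop}
Strictness plays no role in the actual closed loop. Assign a cell to every agent and let all agents apply \eqref{law}, with $u$ as in \eqref{choice}, from arbitrary points of their cells. Each agent $\ell$ then follows $\chi_\ell^{[\ell]}$ at an offset of norm at most $\beta$. By Proposition~\ref{prop:dev}, the trajectories $d_\ell=x_\ell$ satisfy \eqref{dist}. By \eqref{convex}, all agents reach their targets with inputs bounded by $\vm$. This holds in case (E) too.
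\end{rem}

\section{Example}

We show that the conclusion of Theorem~\ref{thm:main} can fail in case (E), whatever tube radius, deviation bounds and feedback laws are chosen. Consider three agents in $\R$ with $\N_1=\{2\}$, $\N_2=\{3\}$, $\N_3=\emptyset$ and
\[
f_1=\sat(x_1+x_2),\qquad f_2\equiv M,\qquad f_3\equiv0,
\]
where $M=\frac43$ and $\sat$ is the projection onto $[-M,M]$. Take
\[
L_1=L_2=\vm=m=1,\qquad\ul=\ol=0,\qquad\bar c=\tfrac12,\qquad\delta t=\tfrac14,
\]
and the cells $S_l=[\frac l3-\frac16,\frac l3+\frac16]$, $l\in\mathbb{Z}$, with their midpoints as reference points. Condition \eqref{hyp:t} holds, since $e^{1/4}-\frac54<\frac18$ and $\frac14<\frac34$. Also $\dm=D_0=D_1=\frac13$.

Place all agents in $S_0$. Agent 2 is frozen for agent 1, so $\chi_1\equiv\chi_2^{[1]}\equiv0$, whereas $\chi_2^{[2]}(t)=Mt$. Every deviation bound thus satisfies $\alpha_1(t)\ge Mt$. Suppose that agent 1 has a transition with endpoint $x'$. Then $\beta(\delta t)>0$, and the disturbance $d_2(t):=Mt+\beta(t)$ satisfies \eqref{dist}. Let
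\[
\dot X=\sat(X+Mt+\beta(t))-1,\qquad X(0)=\tfrac16.
\]
Since $v_1\ge-1$, scalar comparison and the limit $x_{10}\uparrow\frac16$ give $X\le\beta$ on $[0,\delta t]$ and $X(\delta t)\le x'$. In particular, $\dot X\ge\sat(2X+Mt)-1$. The function $P(t):=(1-4t)/6$ solves the corresponding equation, because $2P+Mt\equiv\frac13$. Hence $P\le X\le\beta$, and
\[
\dot X\ge\sat\big(\tfrac13+\beta-P\big)-1\ge-\tfrac23=\dot P.
\]
The second inequality is strict near $\delta t$, since $\beta(\delta t)>0=P(\delta t)$. It follows that $x'\ge X(\delta t)>0$. The same argument with $-d_2$ and $x_{10}\downarrow-\frac16$ gives $x'<0$, a contradiction. So the discretization is not well posed. By Remark~\ref{rem:loop}, this is a defect of the strict inequalities in Definition~\ref{dfn:wp}, and the controllers still work on the coupled system.

\section{Conclusions}

Outside the degenerate case (E), we have derived the well posedness conditions of \cite{BD16} from the local inequality \eqref{maxprinciple} and the convex combination \eqref{convex}, with a perturbation when $\ul=\ol$. The finer, nonlinear deviation bounds of \cite[Proposition 3.10]{BD16} are not needed for the theorem and have not been reproved here.

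\section{Appendix}

\subsection{The case $\ul=\ol$ of Theorem~\ref{thm:main}}
Here $r=\bar r<\vm\delta t$. The argument of Section 5 used only $\delta t<\bar t$, \eqref{ends} and $\ul<\ol<1$, and the ball in \eqref{post} depends on neither $\ol$ nor $\bar c$. If $A_1<\vm$, we can therefore increase $\ol$ slightly and apply that argument. If $m\ge2$, we can first arrange $A_1<\vm$ by decreasing $\bar c$ slightly, which preserves $\delta t<\bar t$ by \eqref{gain}.

It remains to treat $m=1$ with $A_1=\vm$. Since (E) is excluded, either $r>0$, or $r=0$ and $A_0<\vm$. For $\varepsilon>0$, define polynomials in $s=t/\delta t$ by
\[
(g_1,g_2):=\varepsilon s(1-s)\cdot
\begin{cases}
(1+L_2\delta t\,s,\ 1),&r>0,\\
(L_2\delta t,\ 0),&r=0.
\end{cases}
\]
Let $\alpha_i$ and $\beta$ be as in \eqref{choice}, and put
\[
u:=\Big(1-s-\frac{g_1}{\rho}\Big)y+\Big(s-\frac{g_2}{r}\Big)z,\qquad\tilde\beta:=\beta+\frac{\varepsilon L_2}{L}s^2,
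\]
where $g_2/r$ is read as zero if $r=0$. For small $\varepsilon$, the function $\tilde\beta$ is a tube radius, the coefficient of $y$ decreases from 1 to 0 on $[0,1]$, and that of $z$ increases from 0 to 1. For $|y|<\rho$ and $|z|\le r$, we then have
\[
|u|\le\beta-g_1-g_2,\qquad\delta t\,|\dot u|\le\rho+r+g_1'-g_2',
\]
where primes denote derivatives in $s$. Thus $|u|<\tilde\beta$ for $s>0$, and also for $s=0$, where $u=y$. Moreover,
\[
|\dot u|+L_2|u|+L(\alpha_i+\tilde\beta)\le(1-s)A_0+sA_1+\Delta,
\]
with $\Delta:=(g_1'-g_2')/\delta t-L_2(g_1+g_2)+\varepsilon L_2s^2$. If $r>0$, then
\[
\Delta\le\varepsilon L_2\big(2s-3s^2-2s(1-s)+s^2\big)=0.
\]
If $r=0$ and $\varepsilon L_2\le\vm-A_0$, then
\[
\Delta\le\varepsilon L_2(1-2s+s^2)\le(1-s)(\vm-A_0).
\]
In both cases \eqref{offset} holds with $\tilde\beta$ in place of $\beta$. Since $\varepsilon$ is independent of the agent and its configuration, Lemma~\ref{lem:track} completes the proof. \qed

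\end{document}
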